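\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\title{The size of finite interpolation certificates\\ for the random $k$-SAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An upper bound on the random $k$-SAT threshold can be proved by evaluating
$T$ terms of an interpolation series at a trial distribution with $N$ atoms.
Three atoms and 128 terms give Vorobyev's bound of 4.268 for $k=3$.
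For every fixed $k\geq3$, we determine how large these numbers must be to
bring the bound within $e^{-b}$ of the threshold. As $b\to\infty$,
\[
 N\sim\frac{b^2}{4\pi^2k\,\ell(b)},\qquad \log T\sim\frac{b}{2\,\ell(b)},
\]
where $\ell(b)$ is defined by the optimal trial distributions and has order
$(k-1)^{\log^*b}$. One certificate attains both values. The lower bound on
$T$ holds for all certificates. The lower bound on $N$ assumes that the
correction term of the interpolation is at most $e^{o(b)}$, as it is unless
$T$ is doubly exponential in $b$. Under the same assumption, we find the
limiting arrangement of the atoms in a smallest certificate.

The proof uses the threshold formula and a comparison inequality of
Achlioptas and Vorobyev. We show that an accurate trial distribution barely
moves under survey propagation, although survey propagation spreads its mass
over long intervals. A rational function vanishing at the atoms measures how
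many atoms this requires. Gaussian quadrature gives the matching construction.
\end{abstract}

\section{Introduction}
A random $k$-SAT formula of density $\alpha$ has $n$ variables and
$\lfloor\alpha n\rfloor$ independent clauses. Each clause uses $k$ distinct
uniformly chosen variables with fair signs. Fix $k\geq3$. There is a
threshold $\alpha_k$ such that, as $n$ grows, the probability of
satisfiability tends to one for $\alpha<\alpha_k$ and to zero for
$\alpha>\alpha_k$~\cite{Car,OAI1}.

Vorobyev~\cite{V} proved $\alpha_3\leq4.268$ by checking one finite
inequality. Its input is a probability distribution with only three atoms,
yet the bound is within $0.0013$ of the threshold. We ask what each further
digit costs in a proof of this form.

Here is the inequality for general $k$. A \emph{law} is a probability
distribution $\nu$ on $[0,1)$. Write $R,R_1,R_2,\ldots$ for independent
samples from it, and call it \emph{admissible} if $\E|\log(1-R)|<\infty$.
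A \emph{warning} is a product $\eta=R_1\cdots R_{k-1}$. Draw two independent
lists, each containing a $\Pois(k\alpha/2)$ number of independent warnings.
Let $A$ and $B$ be the products of $1-\eta$ over the first and second lists.
Put
\begin{equation}\label{eq:psi}
\begin{gathered}
 m_h=\E(1-A)^h,\qquad \cC(\nu)=-\E\log(1-R_1\cdots R_k),\\
 \Psi_T(\alpha,\nu)=-\sum_{h=1}^T\frac{m_h^2}{h}+(k-1)\alpha\,\cC(\nu).
\end{gathered}
\end{equation}
We call $\cC(\nu)$ the \emph{correction}. We allow $T=\infty$ and write
$\Psi=\Psi_\infty$. Interpolation shows that $\Psi_T(\alpha,\nu)<0$ implies
$\alpha_k<\alpha$.

A \emph{certificate} is a triple $(\alpha,\nu,T)$ such that
$\Psi_T(\alpha,\nu)<0$ and $\nu$ consists of a finite number $N$ of atoms.
It has \emph{precision} $b$ if $\alpha\leq\alpha_k+e^{-b}$. A family of
certificates with $b\to\infty$ is \emph{moderate} if $\cC(\nu)\leq e^{o(b)}$.
Since $(k-1)\alpha\,\cC(\nu)\leq1+\log T$ for every certificate, this holds
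whenever $T\leq\exp(e^{o(b)})$. It also holds, for any $T$, if the atoms are
fractions with $e^{o(b)}$ digits.

Our answer involves one slowly growing function. Call an admissible law
$\mu\neq\delta_0$ \emph{optimal} if $\Psi(\alpha_k,\mu)=0$. Optimal laws
exist~\cite{AV2}; we do not assume that there is only one. Define
\begin{equation}\label{eq:ell}
 \ell(t)=\sup\{\theta:\ \E_\mu(1-R)^{-\theta}\leq e^t
                 \text{ for some optimal law }\mu\}.
\end{equation}
Logarithms are natural, and $\log^*t$ is the number of logarithms needed to
bring $t$ to at most one.

\begin{theorem}\label{thm:main}
Fix $k\geq3$ and let $b\to\infty$. Then
$\ell(b)=\Theta((k-1)^{\log^*b})$, and the following hold.
\begin{enumerate}
\item[(a)] There are certificates of precision $b$, with rational data, such that
\[
 N\leq(1+o(1))\frac{b^2}{4\pi^2k\,\ell(b)}
 \qquad\text{and}\qquad
 \log T\leq(1+o(1))\frac{b}{2\,\ell(b)}.
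\]
\item[(b)] Every family of certificates of precision $b$ has
$\log T\geq(1-o(1))\,b/(2\ell(b))$.
\item[(c)] Every moderate family of certificates of precision $b$ has
$N\geq(1-o(1))\,b^2/(4\pi^2k\,\ell(b))$.
\end{enumerate}
\end{theorem}

The smallest certificates all arrange their atoms in the same way.

\begin{theorem}\label{thm:shape}
Consider a moderate family of certificates of precision $b$ with
$N\sim b^2/(4\pi^2k\,\ell(b))$. Choose one of the $N$ atoms $p$ uniformly,
ignoring their weights. Then
\[
 \frac{k\,\ell(b)}{b}\log\frac1{1-p}
\]
converges in distribution to the density $2(1-u)$ on $[0,1]$.
\end{theorem}

\paragraph{Bounds and certificates.}
The inequality~\eqref{eq:psi} comes from the interpolation method of Franz
and Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}. The cavity method
predicts that it gives the exact threshold at a fixed point of survey
propagation~\cite{MMZ}. Ding, Sly, and Sun~\cite{DSS} proved this for large
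$k$, and Achlioptas and Vorobyev~\cite{AV1,AV2} for every $k\geq3$. In
particular, $\alpha_3=4.26678429\ldots$.

OpenAI~\cite{OAI2} showed that $\alpha_3$ is computable, without a bound on
the size of the trials. The best quantitative result we know is
\cite[Theorem~4]{AV1}. Together with~\cite{AV2}, it encloses $\alpha_k$ to $b$
digits with a two-sided certificate of $O(b^3+k)$ bits, found in time
$O_k(b^4\log^2b/(k-1)^{\log^*b})$. Thus certificates of polynomial size, and
an iterated logarithm in an upper bound, are already known. Our contribution
is the lower bounds, the matching leading constants, and the arrangement of
the atoms. We know of no earlier lower bound on the growth of $N$ or $T$.

\paragraph{Approach.}
Choosing $N$ atoms resembles choosing the nodes of a quadrature rule.
We borrow two classical tools from that subject: Gaussian rules for rational
functions~\cite{Gau}, and squared Blaschke products as test functions
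(see~\cite{And}). The second tool needs a measure which the atoms must
approximate and whose mass can be bounded below on short intervals.
An optimal law is not an obvious choice, because we have no quantitative
bound on its distance from an arbitrary certificate. We instead compare a
certificate with its own survey propagation updates.

\paragraph{Proof outline.}
Section~\ref{sec:compare} shows that an accurate certificate stays close to
its updates. Section~\ref{sec:tails} shows that an optimal law has mass about
$e^{-t\ell(t)}$ or more above $1-e^{-t}$, and describes how repeated updates
create this mass. Section~\ref{sec:construct} constructs the certificates.
Section~\ref{sec:updates} transfers the tail estimates to an arbitrary
moderate certificate and bounds $T$. Section~\ref{sec:atoms} shows, roughly,
that such a certificate needs $(b-k\ell(b)t)/(2\pi^2)$ atoms per unit of $t$.
Integrating in $t$ gives the bound on $N$.

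\section{Comparing trial laws}\label{sec:compare}
Throughout, $c$ and $C$ denote positive constants depending only on $k$.
Set $\lambda=k\alpha_k/2$. Since $\alpha_k\geq\alpha_3>4$, we have $\lambda>2$.

\subsection{Costs and the survey update}
The \emph{cost} of $r\in[0,1)$ is $x(r)=-\log(1-r)$. We write $\nu(x>t)$ for
the probability that $x(R)>t$, and similarly for other events. The cost
$\phi=x(\eta)$ of a warning satisfies
\begin{equation}\label{eq:min}
 \min_{i<k}x(R_i)-\log k\leq\phi\leq\min_{i<k}x(R_i).
\end{equation}
The total costs of the two lists are $X=-\log A$ and $Y=-\log B$.

The \emph{update} $\cS\nu$ is the law of
\[
 R'=\frac{A(1-B)}{A+B-AB},
\]
where the lists are drawn at density $\alpha_k$. This is the survey
propagation map. Directly from the definition,
\begin{equation}\label{eq:out}
 x(R')\leq Y,\qquad\text{with equality if the first list is empty.}
\end{equation}
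In particular, $\cS\nu$ has mass at least $e^{-\lambda}$ at zero.
A \emph{half-list} is a list of $\Pois(\lambda/2)$ warnings. Let $P_\nu$ be
the distribution of its total cost. Splitting the second list into two
half-lists gives the following inequalities between measures:
\begin{equation}\label{eq:half}
 \text{distribution of }x(R')\ \geq\ e^{-\lambda}P_\nu*P_\nu
 \ \geq\ e^{-3\lambda/2}P_\nu.
\end{equation}

\subsection{The results we use}
Write $c_h(\nu)=\E R^h$, so that $\cC(\nu)=\sum_{h\geq1}c_h(\nu)^k/h$. Define
\[
 \beta(s,t)=s^k-kst^{k-1}+(k-1)t^k,\qquad
 \cB(\sigma,\nu)=\sum_{h\geq1}\frac{\beta(c_h(\sigma),c_h(\nu))}{h}.
\]
For $k=3$, $\beta$ is the cubic remainder $(s-t)^2(s+2t)$ of~\cite{V}.
We use the following results. The score $\Gamma$ in the cited papers is $-\Psi$.

\begin{theorem}[Achlioptas and Vorobyev]\label{thm:av}
Let $\nu,\sigma$ be admissible laws and let $\alpha>0$.
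\begin{enumerate}
\item[(i)] If $\Psi(\alpha,\nu)<0$, then $\alpha>\alpha_k$. Every optimal law
is fixed by $\cS$ \cite[Theorem~1]{AV1}.
\item[(ii)] An optimal law exists \cite[Theorem~1.1 and Proposition~7.4]{AV2}.
\item[(iii)] The law $\cS\nu$ is admissible, and \cite[Lemmas~6 and~8]{AV1}
\begin{equation}\label{eq:av}
 \Psi(\alpha,\sigma)\leq\Psi(\alpha_k,\nu)-(\alpha-\alpha_k)\cC(\cS\nu)
 -\alpha_k\cB(\cS\nu,\nu)+\alpha\cB(\cS\nu,\sigma).
\end{equation}
\end{enumerate}
\end{theorem}

As in the proof of \cite[Proposition~10]{AV1}, we compare $\cB$ with a
Euclidean distance. Put
\[
 D(\sigma,\nu)^2=\sum_{h\geq1}\frac{(c_h(\sigma)^{k/2}-c_h(\nu)^{k/2})^2}{h}.
\]
The weighted arithmetic--geometric mean inequality and Taylor's theorem give
\begin{equation}\label{eq:beta}
 (s^{k/2}-t^{k/2})^2\leq\beta(s,t)\leq\tbinom k2\max(s,t)^{k-2}(s-t)^2
 \qquad(s,t\geq0).
\end{equation}
Thus $D^2\leq\cB$.

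\subsection{An accurate certificate barely moves}
\begin{lemma}\label{lem:near}
Let $\nu\neq\delta_0$ be admissible, with $\Psi(\alpha,\nu)\leq0$ for some
$\alpha\in[\alpha_k,\alpha_k+1]$. Put $\gamma=(\alpha-\alpha_k)\cC(\nu)$.
Then, for every $j\geq1$,
\[
 c_1(\nu)\geq c,\qquad
 \Psi(\alpha_k,\nu)+|\Psi(\alpha,\nu)|\leq C\gamma,\qquad
 D(\nu,\cS^j\nu)^2\leq Cj\gamma.
\]
\end{lemma}
\begin{proof}
Let $\kappa(X,Y)=-\log(e^{-X}+e^{-Y}-e^{-X-Y})$. Expanding the logarithm gives
$\E\kappa(X,Y)=\sum_hm_h^2/h$. In each argument, $\kappa$ is nondecreasing and
concave and vanishes at zero, so it is subadditive. For independent warning
costs $\phi,\phi'$ we obtain
\[
 (k-1)\alpha\,\cC(\nu)\leq\E\kappa(X,Y)
 \leq\Bigl(\frac{k\alpha}2\Bigr)^2\E\kappa(\phi,\phi')
 =\Bigl(\frac{k\alpha}2\Bigr)^2\sum_h\frac{c_h(\nu)^{2k-2}}h.
\]
The last sum is at most $c_1(\nu)^{k-2}\cC(\nu)$, which proves the first claim.

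Retain each warning with probability $s=\alpha_k/\alpha$. This gives lists at
density $\alpha_k$, with total costs $X',Y'$. When $XY>0$, concavity gives
$\kappa(X',Y')\geq(X'/X)(Y'/Y)\kappa(X,Y)$. Hence
$\E\kappa(X',Y')\geq s^2\E\kappa(X,Y)$, and
\[
 0\leq\Psi(\alpha_k,\nu)\leq s^2\Psi(\alpha,\nu)+(k-1)\gamma.
\]
This proves the second claim.

Write $\nu_i=\cS^i\nu$. Inequality~\eqref{eq:av} at density $\alpha_k$ gives
\[
 \alpha_kD(\nu_{i+1},\nu_i)^2\leq\Psi(\alpha_k,\nu_i)-\Psi(\alpha_k,\nu_{i+1}).
\]
Since $\Psi(\alpha_k,\cdot)\geq0$, the right sides sum to at most $C\gamma$.
The triangle and Cauchy--Schwarz inequalities prove the last claim.
\end{proof}

\section{The tail of an optimal law}\label{sec:tails}
By~\eqref{eq:min} and~\eqref{eq:out}, a large cost arises as a sum of minima
of $k-1$ smaller costs. Each minimum multiplies the exponential decay rate by
$k-1$, while each sum allows the costs to grow exponentially. This is the
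source of the iterated logarithm. Put
\[
 F(u)=\lambda e^{(k-1)u}.
\]
For large $u$ we have $e^u\leq F(u)$ and $2kF(u)\leq e^{2ku}$. The number of
iterations of $F$ needed to pass $t$, from a fixed starting point, is
therefore $\log^*t+O(1)$.

\subsection{Inverse moments}
For a law $\mu\neq\delta_0$ fixed by $\cS$, and $\theta\geq0$, define
\[
 K(\theta)=\log\E e^{\theta x(R)},\qquad
 \Lambda(\theta)=\lambda\E e^{\theta\phi}.
\]
Since $\log\E e^{\theta Y}=\Lambda(\theta)-\lambda$,
equations~\eqref{eq:min} and~\eqref{eq:out} give
\begin{equation}\label{eq:K}
 \Lambda(\theta)-2\lambda\leq K(\theta)\leq\Lambda(\theta)-\lambda,
 \qquad K((k-1)\theta)\leq F(K(\theta)).
\end{equation}

\begin{lemma}\label{lem:tail}
The function $K$ is finite everywhere. Its inverse $\ell_\mu$ satisfies
\begin{equation}\label{eq:growth}
 \ell_\mu(F(t))\geq(k-1)\ell_\mu(t).
\end{equation}
As $t\to\infty$, we have $\ell_\mu(2t)\sim\ell_\mu(t)$ and
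$-\log\mu(x>t)\sim t\,\ell_\mu(t)$.
\end{lemma}
\begin{proof}
Choose $s_0$ with $\lambda\mu(x>s_0)\leq1/4$, and then $\theta>0$ with
$\lambda(e^{\theta s_0}-1)\leq1/4$. Let
\[
 f(v)=\E e^{\theta\min(x(R),v)}-1=\int_0^v\theta e^{\theta s}\mu(x>s)\,ds.
\]
Truncate each warning cost in $Y$ at $v$. Since
$\Prob(\phi>s)\leq\mu(x>s)^2$, we get
\[
 \log(1+f(v))\leq\lambda\int_0^v\theta e^{\theta s}\mu(x>s)^2\,ds
 \leq\frac{1+f(v)}4.
\]
Thus the continuous function $f$ starts at zero and never equals one.
So $K(\theta)$ is finite, and~\eqref{eq:K} makes $K$ finite everywhere.
It also gives~\eqref{eq:growth}. Moreover, $\Lambda$ grows at least
exponentially, so $\ell_\mu(t)=O(\log t)$, while $\ell_\mu(t)\to\infty$.

Markov's inequality gives
\begin{equation}\label{eq:markov}
 \mu(x\geq t)\leq e^{-t(\ell_\mu(t)-1)}.
\end{equation}
For the other direction, let $t$ be large and $\theta=\ell_\mu(t)$.
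By~\eqref{eq:K},
$\lambda\int_0^\infty\theta e^{\theta v}\Prob(\phi>v)\,dv\geq t$.
Hence some $v>0$ satisfies
\[
 a:=\lambda\Prob(\phi>v)\geq(t/\theta)e^{-(\theta+1)v}.
\]
Since $a\leq\lambda$, we have $(\theta+1)v\geq(1-o(1))\log t$.
Since $a\leq\lambda e^{2t-2\theta v}$, we have $(\theta-1)v\leq2t$, so
$v=o(t)$. Put $M=\lceil2t/v\rceil$. With probability at least
$e^{-2\lambda}(a/M)^M$, the first list is empty and the second contains $M$
warnings of cost greater than $v$. Also,
\[
 \log(M/a)\leq(\theta+1)v+\log(3\theta/v)\leq(1+o(1))\theta v,
\]
because $\theta/v=O(\log^2t)$. Therefore
$-\log\mu(x>2t)\leq(2+o(1))t\,\ell_\mu(t)$. Comparing this
with~\eqref{eq:markov} at $2t$ proves both asymptotic statements.
\end{proof}

The function $\ell$ in~\eqref{eq:ell} is the supremum of $\ell_\mu$ over
optimal laws. It is nondecreasing and also satisfies~\eqref{eq:growth}.

\subsection{Creating many separated costs}
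To count atoms we need many separated costs, each reasonably likely.
A \emph{ladder} for a distribution $P$ on $[0,\infty)$ is a random vector
$(y_0,\ldots,y_n)$ of \emph{rungs} such that
\[
 y_i-y_{i-1}\geq w\quad(1\leq i\leq n),\qquad
 \Prob(y_i\in\cdot)\leq e^GP(\cdot)\quad(0\leq i\leq n).
\]
We call $w$ its \emph{gap}, $nw$ its \emph{height}, and $G$ its \emph{price}.
The top rung shows that $P([nw,\infty))\geq e^{-G}$. A ladder for a law means
a ladder for its cost distribution.

\begin{lemma}\label{lem:ladder}
For $0<\eps<1$ there is $U$ with the following property. Let $u\geq U$,
$j\geq1$, and $t=F^j(u)$. Suppose that a law $\nu$ gives mass at least
$e^{-G_0}$ to each of $\{x=0\}$ and $\{u\leq x\leq Z\}$, where $Z\leq\infty$.
Then there is a ladder, for both $P_{\cS^{j-1}\nu}$ and $\cS^j\nu$, with
\[
 nw\geq(1-\eps)t,\qquad n\leq t,\qquad w\leq2^ju,\qquad
 G\leq(1+\eps)(k-1)^j(G_0/u+k)\,t.
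\]
All its rungs are at most $(1+\eps)Zt/u$.
\end{lemma}
\begin{proof}
Start with two rungs: zero, and a cost conditioned to lie in $[u,Z]$.
This ladder has gap $u$ and price $G_0$.

We describe one update of a ladder with parameters $n,w,G$. Take $k-1$
independent copies and, rung by rung, form the cost of the warning with these
inputs. By~\eqref{eq:min}, this is a ladder for $\phi$ with gap $w-\log k$
and price $(k-1)G$. Next take $M$ independent copies of this ladder, where
$M$ is even. Start each at its bottom rung, raise one copy by one rung at a
time in a fixed order, and record the $Mn+1$ sums. A half-list has length $M$
with probability at least $e^{-\lambda/2}M^{-M}$. By~\eqref{eq:half}, the sums
form a ladder for both the half-list and the updated law, with price
\[
 M\bigl((k-1)G+\log M\bigr)+2\lambda.
\]
Finally, keep every second rung. There are now $Mn/2$ steps, with gap
$2(w-\log k)$. The upper bound on the rungs has been multiplied by $M$.

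Put $u_i=F^i(u)$ and use $M_i=2\lceil u_i/(2u_{i-1})\rceil$ in the $i$-th
update. Let $\Pi_i=M_1\cdots M_i$. If $U$ is large, then for all $i\geq1$,
\[
 u_i\leq u\Pi_i\leq(1+\eps)u_i,\qquad \log M_i+2\lambda\leq ku_{i-1}.
\]
After $j$ updates there are $\Pi_j/2^j$ steps, and the gap lies between
$2^j(u-2\log k)$ and $2^ju$. The prices satisfy
$G_i/\Pi_i\leq(k-1)G_{i-1}/\Pi_{i-1}+ku$. Thus
$G_j\leq\Pi_j(k-1)^j(G_0+ku)$, and all the claims follow.
\end{proof}

We can now find the order of $\ell$. Fix $U$ as in the lemma for $\eps=1/2$,
and put $t_j=F^j(U)$. By Lemma~\ref{lem:near}, every optimal law has
$\mu(R\geq c)\geq c$ for some $c$. Since $\mu=\cS\mu$, equation~\eqref{eq:out}
bounds $\mu(x\geq U)$ below by a constant depending only on $k$.
The lemma gives $\mu(x\geq t_j/2)\geq\exp(-C(k-1)^jt_j)$.
By~\eqref{eq:markov}, $\ell(t_j/2)\leq C(k-1)^j$. Iterating~\eqref{eq:growth}
gives $\ell(t_j)\geq c(k-1)^j$. This proves
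\begin{proposition}\label{prop:order}
As $t\to\infty$, $\ell(t)=\Theta((k-1)^{\log^*t})$.
\end{proposition}

\section{Constructing a small certificate}\label{sec:construct}
We prove Theorem~\ref{thm:main}(a) by replacing an optimal law with a
Gaussian quadrature rule. The rule is chosen to integrate one very small
rational function exactly.

\subsection{Rational functions with prescribed zeros}
For $p\in(-1,1)$ put
\[
 \xi(p)=\log\frac{1+p}{1-p},\qquad \omega_p(z)=\frac{z-p}{1-pz}.
\]
On $[0,1)$ we have $x\leq\xi\leq x+\log2$ and $1\leq d\xi/dx\leq2$. The identity
\begin{equation}\label{eq:disc}
 |\omega_p(z)|^2=1+\frac{(|z|^2-1)(1-p^2)}{|1-pz|^2}
\end{equation}
shows that $|\omega_p|\leq1$ inside the unit circle and $|\omega_p|\geq1$
outside it. For real $r\in(-1,1)$,
$\omega_p(r)=\tanh\bigl((\xi(r)-\xi(p))/2\bigr)$.

The \emph{potential} of a finite set of points $p$ is
\begin{equation}\label{eq:potential}
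 V(y)=\sum_p\log\coth\frac{|y-\xi(p)|}2
     =\int_0^\infty\frac{\#\{p:|y-\xi(p)|<u\}}{\sinh u}\,du.
\end{equation}
Thus $\prod_p\omega_p(r)^2=e^{-2V(\xi(r))}$. The factor $\pi^2$ in our
theorems comes from
\begin{equation}\label{eq:pi}
 \int_{-\infty}^\infty\log\coth\frac{|y|}2\,dy
 =\int_0^\infty\frac{2u}{\sinh u}\,du=\frac{\pi^2}2.
\end{equation}

Fix a small $\eps>0$. Choose an optimal law $\mu$ with
$\ell_\mu(b)\geq(1-\eps)\ell(b)$, and let $\theta$ be the largest even integer
at most $(1-\eps)\ell_\mu(b)$. Jensen's inequality and~\eqref{eq:K} give
\begin{equation}\label{eq:small}
 K(\theta)\leq\Lambda(\theta)\leq\lambda^\eps(b+2\lambda)^{1-\eps}=o(b).
\end{equation}
Set
\[
 b'=(1+\eps)b,\qquad L=\frac{b'}{k\theta},\qquad q=\Bigl(\frac k2-1\Bigr)\theta,
 \qquad \rho(y)=\frac{k\theta}{2\pi^2}\max(L-y,0).
\]
By Proposition~\ref{prop:order}, $L\to\infty$, $L=o(b)$, and
$\theta\log\theta=o(b)$.

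Take the points $p$ for which $-\sqrt L<\xi(p)\leq L$ and
$\int_{-\sqrt L}^{\xi(p)}\rho$ is an integer. Their number is
\[
 N_0=(1+o(1))\frac{k\theta L^2}{4\pi^2}=(1+o(1))\frac{b'^2}{4\pi^2k\theta}.
\]
For $y\geq0$ and $u\leq\sqrt L$, convexity of $\rho$ shows that the count
in~\eqref{eq:potential} is at least $2u\rho(y)-1$. Integrating over
$1/L\leq u\leq\sqrt L$ gives $V(y)\geq\pi^2\rho(y)/2-o(b)$, uniformly in
$y\geq0$. Since $e^{\xi(r)}\leq2/(1-r)$, the function
\[
 f(r)=(1-r)^q\prod_p\omega_p(r)^2
\]
satisfies $0\leq f(r)\leq e^{-b'/2+o(b)}(1-r)^{-\theta}$ on $[0,1)$.
By~\eqref{eq:small},
\begin{equation}\label{eq:fsmall}
 \int f\,d\mu\leq e^{-b'/2+o(b)}.
\end{equation}

\subsection{Choosing the atoms}
Let $W(r)=(1-r)^\theta\prod_p(1-pr)^2$ and $N=N_0+k\theta$. The measure
$d\mu/W$ is finite and has infinite support, by Lemma~\ref{lem:tail}.
Its Gaussian rule has $N$ nodes in $(0,1)$, has positive weights, and is exact
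for polynomials of degree below $2N$. Multiply each weight by the value of
$W$ at its node. The resulting measure $\nu$ agrees with $\mu$ on every
function $Q/W$ with $Q$ a polynomial of degree below $2N$. These functions include
\[
 1,\qquad(1-r)^{-\theta},\qquad f(r),\qquad\frac{f(z)-f(r)}{z-r},
\]
for every complex $z$ that is not a pole of $f$.

The first function shows that $\nu$ is a law. The second, with
$r^h(1-r)^\theta\leq(\theta/h)^\theta$, gives
\begin{equation}\label{eq:decay}
 \max(c_h(\mu),c_h(\nu))\leq e^{o(b)}h^{-\theta}
\end{equation}
uniformly in $h$. On the circle $|z|=1+1/h$ we have $|f(z)|\geq h^{-q}$ and
$|z-r|\geq1/h$. The last two functions therefore give
\[
 \left|\int\frac{d(\mu-\nu)(r)}{z-r}\right|
 =\frac1{|f(z)|}\left|\int\frac{f(r)\,d(\mu-\nu)(r)}{z-r}\right|
 \leq2h^{q+1}\int f\,d\mu.
\]
Multiply the integral on the left by $z^h$ and integrate around the circle.
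Cauchy's formula and~\eqref{eq:fsmall} yield
\begin{equation}\label{eq:error}
 |c_h(\mu)-c_h(\nu)|\leq e^{-b'/2+o(b)}h^{q+1}.
\end{equation}

Insert~\eqref{eq:decay} and~\eqref{eq:error} into~\eqref{eq:beta}, using only
the former for $h>e^L$. Since $2q=(k-2)\theta$,
\[
 \cB(\mu,\nu)\leq e^{o(b)}\Bigl(e^{-b'}\sum_{h\leq e^L}h
        +\sum_{h>e^L}h^{-k\theta-1}\Bigr)\leq e^{-b'+o(b)}.
\]
Set $\alpha=\alpha_k+e^{-b}$. Lemma~\ref{lem:near} gives $\cC(\mu)\geq c$, so
for large $b$ inequality~\eqref{eq:av} implies
\begin{equation}\label{eq:negative}
 \Psi(\alpha,\nu)\leq-e^{-b}\cC(\mu)+\alpha\cB(\mu,\nu)\leq-ce^{-b}.
\end{equation}

\subsection{Truncating the series}
For either law,
\[
 \E(1-\eta)^{-\theta}=1+\sum_{h\geq1}\binom{h+\theta-1}{h}c_h^{k-1}.
\]
The binomial coefficient is at most $(2h)^\theta$. By~\eqref{eq:decay}, the
values for $\mu$ and $\nu$ differ by at most
$e^{o(b)}\sum_h|c_h(\mu)-c_h(\nu)|$. Use~\eqref{eq:error} for $h\leq e^{L/2}$
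and~\eqref{eq:decay} for larger $h$. The difference is then at most
$e^{-b'/4+o(b)}+e^{-b'/(2k)+o(b)}=o(1)$.

It follows from~\eqref{eq:small} that lists drawn from $\nu$ at density
$\alpha$ satisfy $\E A^{-\theta}=e^{o(b)}$. As in~\eqref{eq:decay}, this gives
$m_h\leq e^{o(b)}h^{-\theta}$. For $T=\lceil e^{b'/(2\theta)}\rceil$, the omitted
terms of~\eqref{eq:psi} sum to at most $e^{-b'+o(b)}$. Hence
$\Psi_T(\alpha,\nu)<0$ by~\eqref{eq:negative}. This strict inequality
survives a small decrease of $\alpha$ and small changes of the atoms and
weights, so all of them can be made rational. Letting $\eps$ decrease to zero
proves Theorem~\ref{thm:main}(a).

\section{The updates of a certificate and the number of terms}\label{sec:updates}
We now consider an arbitrary moderate family $(\alpha,\nu,T)$ of precision
$b$. It suffices to prove each remaining assertion along a subsequence of
every sequence $b\to\infty$. We may therefore assume that $\nu$ converges
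weakly to a probability measure $\mu$ on the closed interval $[0,1]$.

Write $\nu_j=\cS^j\nu$. Lemma~\ref{lem:near} gives $\mu\neq\delta_0$,
$\Psi(\alpha_k,\nu)\to0$, and
\begin{equation}\label{eq:close}
 D(\nu,\nu_j)\leq e^{-b/2+o(b)}\qquad(j\leq b).
\end{equation}
In particular, every moment of $\nu_j$ converges to that of $\mu$. Thus
$\nu_j\to\mu$ weakly, uniformly in $j\leq b$. Also,
$\cC(\nu_j)=D(\nu_j,\delta_0)^2\leq e^{o(b)}$.

\subsection{The limiting law}
\begin{lemma}\label{lem:limit}
Either $\mu(\{1\})>0$ or $\mu$ is optimal.
\end{lemma}
\begin{proof}
Suppose $\mu(\{1\})=0$. The update is weakly continuous on laws on $[0,1)$,
as one sees by conditioning on the list lengths. Hence $\cS\mu=\mu$, and
$\mu$ is admissible by Lemma~\ref{lem:tail}.

Draw the lists from $\nu$ at density $\alpha_k$. Let $X_u,Y_u$ be their total
costs after warnings of cost greater than $u$ are removed.
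By~\eqref{eq:min} and $k\geq3$, we have
$\E[\eta^h;\phi>u]\leq c_h(\nu)\,\nu(x>u)$. Subadditivity of $\kappa$, as in
Lemma~\ref{lem:near}, gives
\[
 \E\kappa(X,Y)\leq\E\kappa(X_u,Y_u)+2\lambda^2\nu(x>u)\,\cC(\nu).
\]
Choose a large $u$ that is not an atom of $\phi$ under $\mu$. The first term
on the right converges to its value under $\mu$, since its integrand is at
most $u$ times the length of a list. Fatou's lemma gives
$\liminf\cC(\nu)\geq\cC(\mu)$. Therefore
\[
 0=\lim\Psi(\alpha_k,\nu)\geq\Psi(\alpha_k,\mu)-2\lambda^2\mu(x\geq u)\,\cC(\mu).
\]
Let $u\to\infty$ and apply Theorem~\ref{thm:av}(i).
\end{proof}

For the rest of the proof, set
\[
 J=\lceil2\log\log b\rceil,\qquad P=P_{\nu_J},\qquad\sigma=\nu_{J+1}.
\]

\begin{proposition}\label{prop:ladders}
For $0<\eps<1$ there is $t_0$ such that the following holds for all large $b$
and all $t\in[t_0,b]$. There is a ladder for both $P$ and $\sigma$, with all
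rungs at most $e^{o(b)}$, and with
\[
 nw\geq(1-\eps)t,\qquad n\leq b,\qquad w=O(\log b),\qquad
 G\leq(1+\eps)t\,\ell(t).
\]
If $\mu$ is optimal, all rungs are at most $(1+\eps)t$. Otherwise,
$G\leq\eps t\,\ell(t)$.
\end{proposition}
\begin{proof}
Take a large $U$ and put $t_0=F(U)$. Write $t=F^j(u)$ with $U\leq u<F(U)$.
Then $1\leq j\leq\log^*b+O(1)\leq J$. We apply Lemma~\ref{lem:ladder} to
$\nu'=\nu_{J+1-j}$, which has mass at least $e^{-\lambda}$ at zero.

Suppose first that $\mu$ is optimal. By Lemma~\ref{lem:tail},
\[
 \mu\bigl(\lceil u\rceil<x<(1+\eps/2)\lceil u\rceil\bigr)
 =\exp\bigl(-(1+o(1))u\,\ell_\mu(u)\bigr)\qquad(u\to\infty).
\]
Only finitely many of these open intervals occur for $u<F(U)$. By weak
convergence, for large $b$ we may take $Z=(1+\eps)u$ and
$G_0=(1+\eps)u\,\ell_\mu(u)$. We may also assume $k\leq\eps\ell_\mu(U)$.
Since $(k-1)^j\ell_\mu(u)\leq\ell(t)$ by~\eqref{eq:growth}, the claims follow
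with a constant multiple of $\eps$ in place of $\eps$. This suffices.

Suppose instead that $a=\mu(\{1\})>0$. For large $b$ we have
$\nu'(x>F(U))\geq a/2$. Every law satisfies
$\cC(\nu')\geq(z-\log k)\,\nu'(x>z)^k$. Thus
$Z=\log k+(4/a)^k\cC(\nu')\leq e^{o(b)}$ has $\nu'(x>Z)\leq a/4$.
We may take $G_0=\lambda+\log(4/a)\leq u$. The price is at most
$2(k+1)(k-1)^jt\leq2(k+1)t\,\ell(t)/\ell(U)$, which is at most
$\eps t\,\ell(t)$ if $U$ is large.
\end{proof}

\subsection{The number of terms}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $\log T\leq b$, so the family is moderate. The numbers $m_h$
decrease with $h$. Since $\Psi_T(\alpha,\nu)<0$, Lemma~\ref{lem:near} gives
\begin{equation}\label{eq:omitted}
 \tfrac12m_{2T}^2\leq\sum_{h>T}\frac{m_h^2}h\leq|\Psi(\alpha,\nu)|
 \leq e^{-b+o(b)}.
\end{equation}
We bound $m_{2T}$ from below using many warnings of much smaller cost.

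Fix a small $\eps>0$ and define $v$ by $F(v)=b$. Then $v=\Theta(\log b)$ and
$(k-1)\ell(v)\leq\ell(b)$. Put $G=(1+\eps)v\,\ell(v)$.
Proposition~\ref{prop:ladders} gives $\sigma(x\geq(1-\eps)v)\geq e^{-G}$.
For $h=\lfloor e^{(1-\eps)v}\rfloor$ this implies $c_h(\sigma)\geq e^{-G}/4$,
and then~\eqref{eq:close} implies $c_h(\nu)\geq e^{-G}/5$. Costs below
$(1-2\eps)v$ contribute at most $\exp(-e^{\eps v}/2)=o(e^{-G})$ to this moment.
Hence
\[
 \nu\bigl(x\geq(1-2\eps)v\bigr)\geq e^{-G}/6.
\]
By~\eqref{eq:min}, a warning drawn from $\nu$ has cost at least $(1-3\eps)v$
with probability at least $(e^{-G}/6)^{k-1}$.

Let $M=\lceil\log(2T)/((1-3\eps)v)\rceil\leq b$. If the first list consists
of $M$ such warnings, then $A\leq1/(2T)$ and $(1-A)^{2T}\geq1/4$. Since
$\log M=O(v)$, we obtain
\[
 -\log m_{2T}\leq M\bigl((k-1)G+O(v)\bigr)
 \leq\frac{1+2\eps}{1-3\eps}\,\ell(b)\log T+o(b).
\]
By~\eqref{eq:omitted}, the left side is at least $b/2-o(b)$. Let $\eps$
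decrease to zero.
\end{proof}

\section{Counting the atoms}\label{sec:atoms}
Keep the setting of Section~\ref{sec:updates}. For Theorems~\ref{thm:main}(c)
and~\ref{thm:shape} we may assume $N\leq b^2$. We first fill the gaps of a
ladder, and then show that the atoms of $\nu$ must be dense in the filled region.

\subsection{Filling the gaps}
\begin{lemma}\label{lem:fill}
Uniformly for $0\leq s\leq b^{3/4}$, we have $P([s-b^{-6},s])\geq e^{-o(b)}$.
\end{lemma}
\begin{proof}
We claim that, for $i\geq2$ and $4^{-(k-1)^{i-2}}\leq z\leq1$, the law $\nu_i$
has an atom in $[z/2,z]$ of mass at least $b^{-C^i}$.

The induction uses one observation. If $\eta\in[cz,z]$, then the least $M$
with $1-(1-\eta)^M\geq z/2$ is at most $\lceil1/c\rceil$, and for this $M$ the
value is at most $z$. This value is the output $R'$ when the first list is
empty and the second consists of $M$ copies of $\eta$.

Since $c_1(\nu)\geq c$ and $N\leq b^2$, the law $\nu$ has an atom $r\geq c$ of
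mass at least $cb^{-2}$, after decreasing $c$. One warning $\eta=r^{k-1}$ in
each list gives the atom $\eta/(1+\eta)$ of $\nu_1$, with mass at least
$b^{-C}$. Its $(k-1)$-th power is bounded below and is at most $1/4$.
The observation proves the claim for $i=2$. For the induction step, use the
claim at $z^{1/(k-1)}$ to obtain a warning in $[2^{1-k}z,z]$, and apply the
observation again. Each step uses a bounded number of inputs, which gives the
stated masses.

Now take $i=J$. For large $b$ and every $z\in[b^{-7},1]$, some value in
$[2^{1-k}z,z]$ is taken by a warning from $\nu_J$ with probability at least
$\exp(-(\log b)^C)$. Build a list greedily. If its cost falls short of $s$ by
$s'>b^{-6}$, append such a warning with $z=\min(s',1)/2$. Its cost lies between
$2^{-k}\min(s',1)$ and $\min(s',1)$. The process stops after $O(b^{3/4})$
steps. A half-list equals the resulting list with probability at least
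$\exp(-b^{3/4}(\log b)^C)$.
\end{proof}

Take a ladder from Proposition~\ref{prop:ladders}. Divide the range of its
rungs into $Q=e^{o(b)}$ cells of length $b^{-6}$. A given rung lies in a cell
of $P$-mass below $e^{-G}/(3bQ)$ with probability at most $1/(3b)$. There are
at most $b+1$ rungs, so we can fix an outcome in which this happens to none
of them. The set
\[
 I_t=\bigcup_{i<n}[y_i,y_i+w)
\]
is contained in $[0,y_n]$ and has length $nw\geq(1-\eps)t$.

Put $\Delta=\lceil b^{2/3}\rceil$. In~\eqref{eq:half}, use one half-list to
reach the cell of a rung, and apply Lemma~\ref{lem:fill} to the other.
Uniformly for $x_0\in I_t$, we obtain
\begin{equation}\label{eq:heavy}
 \sigma(|x-x_0|\leq2b^{-6})\geq\zeta,\qquad
 \sigma(x\geq x_0+3\Delta)\geq\zeta,\qquad \zeta=e^{-G-o(b)}.
\end{equation}

\subsection{A test function vanishing at the atoms}
From now on, $V$ is the potential~\eqref{eq:potential} of the $N$ atoms of $\nu$.

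\begin{lemma}\label{lem:test}
Let $r_0$ have cost $x_0\in I_t$, and put $\xi_0=\xi(r_0)$. Suppose that
$|\xi_0-\xi(p)|\geq b^{-3}$ for every atom $p$ of $\nu$. Then, uniformly in $r_0$,
\[
 4V(\xi_0)\geq b-kG-o(b).
\]
\end{lemma}
\begin{proof}
Consider
\[
 f(r)=\bigl(1-\omega_{r_0}(r)^2\bigr)^\Delta
      \prod_{p:\ \xi(p)\leq\xi_0+\Delta}\omega_p(r)^2=\sum_{h\geq0}a_hr^h,
\]
where the product is over atoms of $\nu$. This function is nonnegative on
$[0,1)$. It vanishes at the atoms in the product and is at most
$(4e^{-\Delta})^\Delta\leq e^{-b}$ at the others. Within distance $4b^{-6}$ of
$\xi_0$ we have $|V'|\leq2Nb^3\leq2b^5$, so $V$ varies by $o(1)$. The first
factor of $f$ is $1-o(1)$ there. Thus~\eqref{eq:heavy} gives
\begin{equation}\label{eq:lower}
 \sum_{h\geq1}a_h\bigl(c_h(\sigma)-c_h(\nu)\bigr)=\int f\,d(\sigma-\nu)
 \geq\tfrac12\zeta e^{-2V(\xi_0)}-e^{-b}.
\end{equation}

We next bound the coefficients. The rational function $f$ takes each value at
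most $2N+2\Delta$ times. On any closed disc $|z|\leq\varrho$ without poles,
the area formula gives
\begin{equation}\label{eq:area}
 \sum_{h\geq1}h|a_h|^2\varrho^{2h}=\frac1\pi\int_{|z|<\varrho}|f'|^2
 \leq(2N+2\Delta)\max_{|z|\leq\varrho}|f|^2.
\end{equation}
For $\varrho=1$ we have $|f|\leq2^\Delta$, so $\sum_hh|a_h|^2\leq e^{o(b)}$.

Now take $\varrho=1+e^{-\xi_0-\Delta}/2$. Every point used in $f$, including
$r_0$, is at distance at least $e^{-\xi_0-\Delta}$ from one.
By~\eqref{eq:disc}, each of its factors $\omega_p$ has modulus at most
$(\varrho-p)/(1-p\varrho)\leq3$ on this disc. The right side of~\eqref{eq:area}
is therefore $e^{O(b^2)}$. Put $H=\lceil e^{\xi_0+2\Delta}\rceil$. Since
$H(\varrho^2-1)\geq1$, Cauchy--Schwarz gives
\[
 \sum_{h>H}|a_h|\leq e^{O(b^2)}\Bigl(\sum_{h>H}\frac{\varrho^{-2h}}h\Bigr)^{1/2}
 \leq e^{O(b^2)}\varrho^{-H}\leq e^{O(b^2)}\exp(-e^\Delta/4)\leq e^{-b}.
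\]

For $h\leq H$, the second inequality in~\eqref{eq:heavy} gives
$c_h(\sigma)\geq\zeta/2$. Hence
\[
 |c_h(\sigma)-c_h(\nu)|\leq(\zeta/2)^{1-k/2}\,|c_h(\sigma)^{k/2}-c_h(\nu)^{k/2}|.
\]
By Cauchy--Schwarz, the left side of~\eqref{eq:lower} is at most
$e^{o(b)}\zeta^{1-k/2}D(\sigma,\nu)+e^{-b}$. With~\eqref{eq:close}, we conclude
that $e^{-2V(\xi_0)}\leq\zeta^{-k/2}e^{-b/2+o(b)}$, as required.
\end{proof}

\subsection{The number and arrangement of the atoms}
Put $L_b=b/(k\ell(b))$ and $v_b(u)=4V(L_bu)/b$. By~\eqref{eq:pi},
\begin{equation}\label{eq:total}
 \int_{-\infty}^\infty v_b(u)\,du=\frac{2\pi^2N}{bL_b}
 =\frac12\cdot\frac{4\pi^2k\,\ell(b)N}{b^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix $s,\eps\in(0,1)$ and take $t=sL_b$. Then $kG\leq(1+\eps)sb$. Passing from
$x$ to $\xi$ does not decrease length, and the points excluded in
Lemma~\ref{lem:test} have total length at most $2/b$. Therefore
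\begin{equation}\label{eq:level}
 v_b\geq1-(1+\eps)s-o(1)
 \quad\text{on a set of length at least }(1-\eps)s-o(1).
\end{equation}
Since $s$ and $\eps$ are arbitrary, for each $s'\in(0,1)$ the set
$\{v_b>1-s'\}$ has length at least $s'-o(1)$. Integrating over $s'$ and using
Fatou's lemma gives $\liminf\int v_b\geq1/2$. Now apply~\eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
By~\eqref{eq:total}, the hypothesis says that $\int v_b\to1/2$. Suppose that
$\mu(\{1\})>0$. Proposition~\ref{prop:ladders} at $t=2L_b$ then gives
$kG\leq2\eps b$. Thus $v_b\geq1-2\eps-o(1)$ on a set of length
$2(1-\eps)-o(1)$, which is impossible for small $\eps$. So $\mu$ is optimal.

The set in~\eqref{eq:level} now lies in $[0,(1+\eps)s+o(1)]$. For large $b$,
we therefore have $v_b\geq1-s-2\eps$ on $[0,s]$ outside a set of length
$3\eps$. Taking $s$ in a fine grid, and then $\eps$ small, gives
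\[
 \int_0^1\max(1-u-v_b(u),0)\,du\longrightarrow0.
\]
Since $v_b\geq0$ and $\int v_b\to1/2$, it follows that $v_b$ converges in
$L^1(\mathbb R)$ to the function equal to $1-u$ on $[0,1]$ and zero elsewhere.

By~\eqref{eq:potential}, $v_b/\int v_b$ is the density of $(\xi(p)+\chi)/L_b$.
Here $p$ is a uniformly chosen atom, and $\chi$ is independent with density
$(2/\pi^2)\log\coth(|y|/2)$. As $L_b\to\infty$ and $|\xi(p)-x(p)|\leq\log2$,
the variable $x(p)/L_b$ has the same limit.
\end{proof}

\section{Relation to optimal quadrature}
The proofs are now complete. We add a comparison with classical approximation
results and describe the limits of the theorems.

Errors of the form $e^{-c\sqrt N}$ go back to Newman's rational approximation
of $|x|$~\cite{New}. Andersson~\cite{And} determined the corresponding rate
for quadrature in Hardy spaces. Trefethen, Nakatsukasa, and
Weideman~\cite{TNW} explain why good nodes approach a singularity with a
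density that decreases linearly on a logarithmic scale.
Theorem~\ref{thm:shape} shows that this arrangement is forced for the smallest
moderate certificates. Two features come from satisfiability. The factor $k$
is the degree of the remainder $\beta$. The factor $\ell(b)$ appears because
the optimal laws vanish at one slightly faster than every power of $1-r$.

We have not removed the moderation hypothesis from Theorems~\ref{thm:main}(c)
and~\ref{thm:shape}. A family that violates it contains certificates with
doubly exponentially many terms, or infinitely many, and with an atom doubly
exponentially close to one. Our lower bounds concern inequalities of the
form~\eqref{eq:psi}; they say nothing about the running time of other methods
for computing $\alpha_k$. Finally, the proofs discard relative errors of order
$1/\ell(b)$. The formulas should not be read as numerical estimates at a
practical precision.

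\section{LLM contribution and verification}
A language model developed the arguments and wrote this manuscript. The proofs
have not been formalized. They use no numerical computation beyond what
enters through the cited results of~\cite{AV1,AV2}, which are preprints with
computer-assisted proofs.

\end{document}
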